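# ADMISSIBLE DENSITY ESTIMATION IN CLOSED FORM USING THE ENTROPY OF A KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add a trial point $x$ to a sample of size $n$, and let $H(x)$ be the entropy of the kernel estimate based on the $n+1$ points. We show that, for a bounded non-negative kernel of unit mass and finite entropy and a bounded integrable weight $w>0$, the density proportional to $w(x)\exp\{-(n+1)H(x)\}$ is exactly the posterior mean under a proper prior, which depends on $n$. It is admissible among all estimators, at every sample size, under both integrated squared error and Kullback–Leibler loss. With gamma kernels on $[0,\infty)$, and under smoothness and tail conditions, it has no boundary bias and its mean integrated squared error is of order $n^{-4/5}$. For gamma densities of shape 1 or at least 2, the optimal constant is $4^{-1/5}$ times that of Chen's modified estimator. A version with signed kernels, on any bounded Lipschitz domain in $\mathbb R^d$, is also explicit and admissible. For densities bounded away from zero it attains the minimax rate adaptively, with no logarithmic loss, over Sobolev smoothness above $d/2$ and up to any prescribed order.

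*Key words and phrases:* Adaptation, admissibility, Bayes estimator, boundary bias, entropy, gamma kernels.

## 1. Introduction

This paper asks whether a smooth density estimator can be given by an explicit formula, converge at the optimal rate, and be impossible to improve uniformly. Chen (2000) proposed two gamma kernel estimators on $[0,\infty)$ and preferred the second because its asymptotic mean integrated squared error (MISE) is never larger than that of the first. Many further modifications have followed; Ouimet (2026) reviews them and studies the minimax properties of the first estimator. A chain of uniform improvements can end only at an *admissible* estimator, one whose risk cannot be lowered at some density without being raised at another.

The kernel literature does not provide such an end point. Cline (1988) characterized admissible kernels, but allowed only kernel estimators as competitors. The usual route to full admissibility is to find a prior for which the estimator is Bayes, and West (1991) showed that the common kernel estimators violate a consistency condition that Bayesian predictive densities satisfy. A Dirichlet process gives a kernel formula when the target is a smoothed version of the distribution (see Hjort (1996)), which is a different problem. Christensen *et al.* (2026) and Hilbert (2026) take the kernel estimator itself as a predictive rule.

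Bayesian methods, on the other hand, reach optimal or nearly optimal rates adaptively (Gao and Zhou (2016), Bochkina and Rousseau (2017)), but their smooth posterior means are not explicit. Dirichlet mixtures lead to sums over all partitions of the sample (Lo (1984)), and squared Gaussian processes lead to permanents (McCullagh and Møller (2006)). Bayesian histograms and Pólya trees are explicit because they are built on disjoint cells. They give discontinuous estimates, with optimal rates for smoothness up to one (Castillo (2017)).

We show that overlapping kernels also admit an exact Bayes formula (Theorem 1). The reason is that the exponential of minus $n+1$ times the entropy of a kernel estimate is a product moment of a random function. We then find the bias, variance and MISE of the gamma kernel version, under a smoothness and tail condition (Theorems 2 and 3). Finally we construct a version that needs no bandwidth choice and is rate adaptive for densities bounded away from zero on a bounded Lipschitz domain (Theorem 4). We know of no earlier smooth estimator in closed form that has been proved both admissible and rate optimal. The priors change with $n$, as bandwidths do, so the estimators for different sample sizes are not claimed to come from a single Bayesian model.

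Several ingredients have appeared elsewhere. Tilting the law of a random function by a power of its integral is a device of Lenk (1988). Exponentials of smoothed Lévy noise were studied by Hellmund *et al.* (2008), and the law with Laplace transform $s^s$ is due to Landau (1944). For histogram kernels and constant weight our formula is the sequentially normalized maximum likelihood rule of Roos and Rissanen (2008). For large $n$ it is close to the geometric smoothing operator of Eggermont and LaRiccia (1995), applied to a kernel estimate.

Section 2 defines the estimators and proves admissibility. Sections 3 and 4 treat the local and global behaviour of the gamma kernel version, and Section 5 works out an example. Adaptation is the subject of Section 6. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Entropy kernel estimators and their admissibility

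Let $X_1,\dots,X_n$ be independent with density $f$ on a Borel set $E\subset\mathbb R^d$ of positive measure. The parameter space is the set of all square integrable densities on $E$. The loss of an estimate $T$ is either $\int(T-f)^2$ or, when estimates are required to be densities, $\int f\log(f/T)$.

Let $(\mathcal Y,\nu)$ be a $\sigma$-finite measure space. A *kernel* is a bounded measurable function $K$ on $\mathcal Y\times E$ such that

$$\int K(y,t)\,\nu(dy)=1\quad\text{for all }t,\qquad \sup_t\int|K(y,t)|\,\nu(dy)<\infty .$$

Define

$$\psi_\infty(s)=s\log s\quad(s\ge0),\qquad \psi_\tau(s)=\int_0^\tau(e^{-su}-1+su)\frac{du}{u^2}\quad(s\in\mathbb R,\ 0<\tau<\infty).$$

Since $\psi_\tau''(s)=(1-e^{-\tau s})/s$, the function $\psi_\tau$ is, up to an affine term, a version of $s\log s$ that accepts negative arguments. When $\tau=\infty$ we require that $K\ge0$ and that $\int K(y,t)|\log K(y,t)|\,\nu(dy)<\infty$ for each $t$.

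Take finitely many kernels $K_h$, constants $c_h>0$, and a positive, bounded, integrable function $w$ on $E$. Put

$$M(x_1,\dots,x_{n+1})=\prod_{i=1}^{n+1}w(x_i)\ \sum_h c_h\exp\left[\int\psi_\tau\Big\{\sum_{i=1}^{n+1}K_h(y,x_i)\Big\}\nu(dy)\right].$$

The *entropy kernel estimator* is

$$\tilde f(x)=\frac{M(X_1,\dots,X_n,x)}{\int_E M(X_1,\dots,X_n,t)\,dt}.\tag{2.1}$$

With one kernel and $\tau=\infty$, this is the formula described in the abstract. On bounded sets $\psi_\tau(s)\le C|s|$. Moreover $\psi_\tau\ge0$ for finite $\tau$, and $\psi_\infty$ is superadditive. Hence

$$0<M(x_1,\dots,x_{n+1})\le C_n\prod_i w(x_i),\tag{2.2}$$

and $\tilde f$ is a positive probability density for every sample.

**Theorem 1.** *Under these conditions, for every $n\ge1$, there is a proper prior on the square integrable densities whose posterior mean is $\tilde f$. The estimator $\tilde f$ is admissible among all estimators under each of the two losses.*

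*Proof.* We first construct a jointly measurable random function $g$ such that

$$\mathrm E\prod_{i=1}^{n+1}g(x_i)=\text{constant}\times M(x_1,\dots,x_{n+1})\tag{2.3}$$

for all $x_1,\dots,x_{n+1}$, distinct or not. Consider a single kernel $K$, and write $F(y)=\sum_iK(y,x_i)$. Let $\mathcal N$ be a Poisson process on $\mathcal Y\times(0,\infty)$ with intensity $\mu(dy,du)=\nu(dy)u^{-2}du$. For finite $\tau$ put

$$W_\tau(x)=-\int_{u\le\tau}uK(y,x)\,(\mathcal N-\mu)(dy,du).$$

The part of this integral over $u\le2^{-l}$ has variance $O(2^{-l})$. The integrals over $2^{-l}<u\le\tau$ therefore converge almost surely for each $x$, and they provide a jointly measurable version. The exponential formula for Poisson integrals gives

$$\mathrm E\exp\sum_iW_\tau(x_i)=\exp\int\psi_\tau(F)\,d\nu .$$

For $\tau=\infty$ put

$$W_\infty(x)=W_1(x)-\int_{u>1}uK(y,x)\,\mathcal N(dy,du).$$

The last integral is finite almost surely, because the entropy condition gives $\int_{u>1}\min(1,uK)\,d\mu<\infty$. For some absolute constant $c_0$,

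$$\int_0^\infty\{e^{-su}-1+su\,1(u\le1)\}\frac{du}{u^2}=s\log s+c_0s\qquad(s\ge0),$$

since both sides tend to zero with $s$ and have second derivative $1/s$. As $\int F\,d\nu=n+1$,

$$\mathrm E\exp\sum_iW_\infty(x_i)=e^{c_0(n+1)}\exp\int F\log F\,d\nu .$$

In either case $g=w\exp(W_\tau)$ satisfies (2.3). With several kernels, choose $h$ independently of $\mathcal N$ with probability proportional to $c_h$.

Let $Z_g=\int g$. Then $Z_g>0$ almost surely, and $\mathrm EZ_g^{n+1}<\infty$ by (2.2) and (2.3). Change the underlying probability measure by the factor $Z_g^{n+1}/\mathrm EZ_g^{n+1}$, and let $\Pi$ be the resulting law of $f=g/Z_g$. The powers of $Z_g$ cancel, leaving

$$\int\prod_{i=1}^{n+1}f(x_i)\,\Pi(df)=\frac{M(x_1,\dots,x_{n+1})}{\int M}.$$

Thus the posterior mean of $f(x)$ given $X_1,\dots,X_n$ is (2.1). In the same way,

$$\iint\frac{f(x)^2}{w(x)}\,dx\,\Pi(df)=\frac1{\int M}\int\frac{M(x_1,\dots,x_{n-1},x,x)}{w(x)}\,dx_1\cdots dx_{n-1}\,dx<\infty .$$

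So $\Pi$ is carried by square integrable densities, and the fixed estimate $w/\int w$ has finite Bayes risk under both losses.

The Bayes risk of an estimator $T$ exceeds that of $\tilde f$ by the marginal expectation of $\int(T-\tilde f)^2$, or of $\int\tilde f\log(\tilde f/T)$. If the risk of $T$ is nowhere larger than that of $\tilde f$, this excess is zero. The marginal density of the sample is positive by (2.2), so $T=\tilde f$ for Lebesgue almost every sample. The two risks then agree at every $f$. ∎

## 3. Bias and variance with gamma kernels

Let $E=[0,\infty)$, and let $K_{p,q}$ be the gamma density with shape $p$ and scale $q$. Chen's first estimator is $\hat f_1(x)=n^{-1}\sum_iK_{x/b+1,b}(X_i)$. At the points $jb$ its kernels are Poisson probabilities:

$$\pi_j(t)=bK_{j+1,b}(t)=e^{-t/b}(t/b)^j/j!,\qquad j=0,1,\dots .$$

We may therefore take $\nu$ to be counting measure, $K(j,t)=\pi_j(t)$, $\tau=\infty$ and $w(x)=e^{-x/L}$. With $N_j=nb\hat f_1(jb)$, (2.1) becomes

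$$\tilde f(x)\ \propto\ e^{-x/L}\prod_{j=0}^\infty\{N_j+\pi_j(x)\}^{N_j+\pi_j(x)}.\tag{3.1}$$

By Theorem 1, this is admissible for all $n$, $b$ and $L$. For the asymptotic theory we assume the following.

**Condition A.** $b\asymp n^{-2/5}$ and $L=n^{3/5}$. The density $f$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, and

$$f+|f'|+x|f''|+xf'^2/f\le Cr(x),\qquad r(x)=(1+x)^{-2},$$

where $f'^2/f$ is read as zero when $f=0$.

The density may vanish at the origin or in the interior. Write

$$I=\int_0^\infty\frac{xf'^2}{f}\,dx,\qquad B=f'+xf''-\frac{xf'^2}{2f}+\frac I2f .$$

**Theorem 2.** *Under Condition A, the estimator (3.1) satisfies $\sup_{x\ge0}|\mathrm E\tilde f(x)-f(x)|=O(b)$. For almost every $x>0$,*

$$\mathrm E\tilde f(x)=f(x)+bB(x)+o(b),\qquad \operatorname{Var}\tilde f(x)=\frac{f(x)}{n\sqrt{8\pi bx}}+o(n^{-4/5}).$$

The proof writes $\tilde f$ as a normalized geometric mean and compares it with the corresponding arithmetic mean. Fix $x$ and put

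$$v=x/b,\qquad \sigma=\sigma(x)=\{nb\sqrt{1+v}\}^{-1}.$$

Note that $\sigma\le Cb^2x^{-1/2}$ and $\sigma\le(nb)^{-1}=o(b)$. Independently of the sample and of each other, let $J$ be Poisson with mean $v$ and let $S$ be uniform on $(0,1)$. Given $J$, let $\xi$ have density $\pi_J/b$. We write $\mathrm E'$ for expectation with the sample held fixed. In this section and the next, $\|\cdot\|_k$ is the $L^k$ norm with respect to all the randomness.

Set $u_j=\hat f_1(jb)$, $p_j=\mathrm Eu_j=\mathrm E\{f(\xi)\mid J=j\}$ and $U=u_J+S\pi_J(x)/(nb)$. Since

$$(N+\pi)\log(N+\pi)-N\log N=\pi\int_0^1\{1+\log(N+s\pi)\}\,ds,$$

we have

$$\tilde f=w\lambda/Z,\qquad\lambda(x)=\exp(\mathrm E'\log U),\qquad Z=\int w\lambda .$$

Let $\kappa(x,t)=b^{-1}\sum_j\pi_j(x)\pi_j(t)$ be the density of $\xi$. This is the kernel of the operator of Mazhar and Totik (1985). Then

$$\lambda=A+q-G,\tag{3.2}$$

where

$$A(x)=n^{-1}\sum_i\kappa(x,X_i),\qquad q(x)=\frac{\kappa(x,x)}{2n},\qquad G(x)=\mathrm E'U-\exp(\mathrm E'\log U)\ge0 .$$

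Stirling's formula gives $\pi_j\le(1+j)^{-1/2}$, and a Poisson variable satisfies $\mathrm E(1+J)^{-k}\le C_k(1+v)^{-k}$. It follows that $\kappa(x,t)\le Cn\sigma$ and $q\le C\sigma$.

The variable $2\xi/b$ is non-central chi-squared with two degrees of freedom. Thus $\xi$ has the law of $|\sqrt x+\sqrt b\,\zeta|^2$, where $\zeta$ is standard complex normal with $\mathrm E|\zeta|^2=1$. We shall use this together with the elementary inequality

$$(1+|z'|^2)^{-1}\le2(1+|z-z'|^2)(1+|z|^2)^{-1}.\tag{3.3}$$

**Lemma 1.** *For all $x\ge0$, $|\mathrm EA-f|\le Cbr$ and $\operatorname{Var}A\le C\sigma r$. For $x>0$,*

$$(\mathrm EA-f)/b\to f'+xf'',\qquad n\sqrt b\,\operatorname{Var}A\to(8\pi x)^{-1/2}f .$$

*Proof.* We have $\mathrm EA=\mathrm Ef(\xi)$. The function $z\mapsto f(|z|^2)$ on the plane is continuously differentiable. Away from zero its Hessian is bounded by $Cr(|z|^2)$ and its Laplacian is $4(f'+xf'')$, where $x=|z|^2$. Taylor's formula, (3.3) and dominated convergence give both statements about the mean.

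Next, $n\operatorname{Var}A=\mathrm E\{\kappa(x,\xi)f(\xi)\}-(\mathrm EA)^2$, which gives the variance bound. In terms of the Bessel function $I_0$,

$$\kappa(x,t)=b^{-1}e^{-(x+t)/b}I_0(2\sqrt{xt}/b),\qquad I_0(z)\sim e^z(2\pi z)^{-1/2}\quad(z\to\infty).$$

So $\sqrt b\,\kappa(x,\xi)$ converges boundedly to $(4\pi x)^{-1/2}\exp\{-(\operatorname{Re}\zeta)^2\}$, whose mean is $(8\pi x)^{-1/2}$. ∎

**Lemma 2.** *For each $k\ge1$, $\|G(x)\|_k\le C_k(br+\sigma)$ for all $x\ge0$, and $G/b\to xf'^2/(2f)$ in $L^k$ for almost every $x$.*

*Proof.* Put $a=f(x)$, $D_1=(\sqrt{p_J}-\sqrt a)^2$ and $D_2=(\sqrt U-\sqrt{p_J})^2$. By Condition A, the function $s\mapsto\sqrt{f(s^2)}$ is Lipschitz, with derivative at most $C/(1+s^2)$ in modulus. Also $D_1\le\mathrm E[\{\sqrt{f(\xi)}-\sqrt a\}^2\mid J]$. With (3.3), this gives $\|D_1\|_k\le C_kbr$.

The variable $u_j$ is a sum of independent terms in $[0,s_j]$, where $s_j=\{nb\sqrt{1+j}\}^{-1}$. Rosenthal's inequality gives $\|u_j-p_j\|_k\le C_k(\sqrt{p_js_j}+s_j)$. Bound $(\sqrt{u_j}-\sqrt{p_j})^2$ by $|u_j-p_j|$ if $p_j\le s_j$, and by $(u_j-p_j)^2/p_j$ otherwise. In both cases its $L^k$ norm is at most $C_ks_j$. Since $0\le U-u_J\le s_J$, we obtain

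$$\|D_2\|_k\le C_k\sigma,\qquad\|(\sqrt U-\sqrt a)^2\|_k\le C_k(br+\sigma).\tag{3.4}$$

Let $C_0$ be a large constant. If $a\le C_0br$, the bound on $G$ follows from $G\le\mathrm E'U$ and (3.4).

Suppose that $a>C_0br$. On the interval $x\le t\le x+b\sqrt{1+v}$ we have $\sqrt t-\sqrt x\le\sqrt b$, so $f(t)\ge a/4$ there. We show that every moment of $\log_+(a/U)$ is bounded, uniformly in such $x$ and in $n$.

For $0<\epsilon\le1\le z$, Chebyshev's inequality and a count of the integers within $z\sqrt{1+v}$ of $v$ give

$$P\{\sqrt{1+v}\,\pi_J(x)\le\epsilon\}\le z^{-2}+3z\epsilon .$$

Taking $z=\epsilon^{-1/3}$ shows that $\Lambda=\log_+[1/\{S\sqrt{1+v}\,\pi_J(x)\}]$ has bounded moments. By the definition of $U$,

$$U\ge\sigma e^{-\Lambda}.\tag{3.5}$$

On the interval above, $\pi_J(t)\ge\pi_J(x)e^{-\Lambda'}$. Here $\Lambda'=2$ if $v<1$. If $v\ge1$, the inequality $\log(1+\theta)\ge\theta-\theta^2/2$ allows $\Lambda'=2|J-v|/\sqrt v+J/v$. Thus $\Lambda'$ has bounded moments, and integration over the interval gives $p_J\ge(a/4)e^{-\Lambda-\Lambda'}$. Combining this with $p_J\le2U+2D_2$ and (3.5),

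$$a/U\le8e^{2\Lambda+\Lambda'}(1+D_2/\sigma).$$

The assertion about $\log_+(a/U)$ follows from (3.4).

Now let $Q=U-a-a\log(U/a)$. Since $e^z\ge1+z$, we have $G\le\mathrm E'Q$. Moreover

$$0\le Q\le C(\sqrt U-\sqrt a)^2\{1+\log_+(a/U)\}.$$

Hölder's inequality and (3.4) give $\|G\|_k\le\|Q\|_k\le C_k(br+\sigma)$.

In view of this bound, it remains to prove convergence in probability. Fix $x>0$, so that $\sigma=O(b^2)$. If $a>0$, Taylor's formula and (3.4) give $U-a=f'(x)(bJ-x)+O_p(b)$. Therefore

$$Q/b-f'(x)^2(bJ-x)^2/(2ab)\to0$$

in probability, and also in $L^1$, since this difference is bounded in $L^2$. As $\mathrm E(bJ-x)^2=bx$, we get $\mathrm E'Q/b\to xf'^2/(2a)$. By Lemma 1,

$$z=\mathrm E'\log(U/a)=(A+q-a-\mathrm E'Q)/a=O_p(b).$$

Hence $G=\mathrm E'Q-a(e^z-1-z)=\mathrm E'Q+O_p(b^2)$, as required.

At a zero of $f$ that is not isolated, $f'=f''=0$, so $\mathrm EG\le\mathrm EA+q=o(b)$. The isolated zeros are countable. ∎

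**Lemma 3.** *For each $k\ge1$, $\|Z-1+bI/2\|_k=o(b)$.*

*Proof.* Since $\int A=1$, (3.2) gives

$$Z=1-\int(1-w)A+\int wq-\int wG .$$

The first integral is an average of independent variables in $[0,1]$ with mean $O(L^{-1}\log L)$. Its $L^k$ norm is $o(b)$ by Rosenthal's inequality. The second is at most

$$C\int w\sigma\le Cn^{-1}(L/b)^{1/2}=O(n^{-1/2})=o(b).$$

For the third, $\|wG-bxf'^2/(2f)\|_k$ is $o(b)$ almost everywhere and is at most $C(br+w\sigma)$. Its minimum with $Cbr$ has integral $o(b)$ by dominated convergence, and the excess is at most $Cw\sigma$. Minkowski's inequality completes the proof. ∎

*Proof of Theorem 2.* Let $V=w\lambda-Zf$, so that $\tilde f-f=V/Z$. By (3.2), $V=A-\mathrm EA+bB+R_1$, where

$$R_1=\{\mathrm EA-f-b(f'+xf'')\}-(1-w)A+wq-\Big(wG-\frac{bxf'^2}{2f}\Big)+\Big(1-Z-\frac{bI}2\Big)f .$$

The three lemmas show that

$$\|R_1(x)\|_2=o(b)\ \text{ almost everywhere},\qquad\|R_1(x)\|_2\le C\{br(x)+\eta(x)\},\tag{3.6}$$

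where $\eta=w\sigma+(1-w)(r+\sqrt{\sigma r})$. Since $1-w\le x/L$, we have $\sup\eta=o(b)$.

Put $R_2=V(Z^{-1}-1)$. When $|Z-1|\le\sqrt b$ and $n$ is large, $|R_2|\le2\sqrt b\,|V|$. By Lemma 3 the complementary event has probability $O(n^{-k})$ for every $k$. Inequality (3.5), which holds for every $x$, gives $c\sigma\le\lambda\le2/b$, and so $c/n\le Z\le2L/b$. Thus $\sup_x|R_2|$ and $\int R_2^2$ never exceed a fixed power of $n$, and the complementary event is negligible. Since $\|V(x)\|_2\le C(nb)^{-1/2}$, we conclude that

$$\sup_x\|R_2(x)\|_2=o(b),\qquad\mathrm E\int R_2^2\le4b\,\mathrm E\int V^2+o(b^2).\tag{3.7}$$

The theorem now follows from Lemma 1 and the decomposition

$$\tilde f-f=(A-\mathrm EA)+bB+R_1+R_2 .\qquad∎\tag{3.8}$$

## 4. Global properties

**Theorem 3.** *Under Condition A, the estimator (3.1) satisfies*

$$\operatorname{MISE}(\tilde f)=b^2\int_0^\infty B^2\,dx+\frac1{n\sqrt{8\pi b}}\int_0^\infty x^{-1/2}f\,dx+o(n^{-4/5}).\tag{4.1}$$

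*Proof.* We have

$$\int w^2\sigma^2=O(n^{-8/5}\log n),\qquad\int(1-w)^2r^2=O(L^{-2}),\qquad\int(1-w)^2\sigma r=O(b^2/L).$$

So $\int\eta^2=o(b^2)$. By (3.6) and the dominated convergence argument of Lemma 3, $\mathrm E\int R_1^2=o(b^2)$. By Lemma 1, $n\sqrt b\operatorname{Var}A$ is dominated by the integrable function $Cx^{-1/2}r$. Hence $\int\operatorname{Var}A$ equals the second term of (4.1) up to $o(b^2)$. In particular $\mathrm E\int V^2=O(b^2)$, and (3.7) gives $\mathrm E\int R_2^2=o(b^2)$. Now square (3.8), take expectations and integrate. ∎

For his modified estimator $\hat f_2$ with bandwidth $b'$, Chen (2000, equation (4.3)) obtained the leading terms

$$\frac{b'^2}4\int_0^\infty(xf'')^2\,dx+\frac1{2n\sqrt{\pi b'}}\int_0^\infty x^{-1/2}f\,dx .$$

With $b=b'/2$, (4.1) has the same variance term, and $B$ replaces $xf''$ in the bias term. So the admissible estimator retains the factor $x^{-1/2}$ that lowers the variance away from the origin. When both sets of leading terms are minimized over the bandwidth, their ratio is

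$$\frac{\operatorname{MISE}^*(\tilde f)}{\operatorname{MISE}^*(\hat f_2)}=\left\{\frac{\int B^2}{\int(xf'')^2}\right\}^{1/5}.\tag{4.2}$$

This ratio depends on $f$, and we do not claim that it is always below one.

## 5. An example

Let $f$ be the gamma density with unit scale and shape $a$, where $a=1$ or $a\ge2$. These densities satisfy Condition A, and they include the two used in Chen's simulations. Direct calculation gives $I=1$ and

$$B=\frac f{2x}Q_1,\qquad xf''=\frac fxQ_2,$$

where

$$Q_1=x^2-(2a-1)x+(a-1)^2,\qquad Q_2=x^2-2(a-1)x+(a-1)(a-2).$$

For $a\ge2$, $(f/x)^2$ is proportional to a gamma density with mean $\mu=a-3/2$, whose second and third central moments both equal $\mu/2$. With $y=x-\mu$,

$$Q_1^2-Q_2^2=(\tfrac12-y)(2y^2-3y-2\mu).$$

Under that density the mean of this polynomial is $-2(\mu/2)+4(\mu/2)-\mu=0$. Therefore

$$\int B^2=\frac14\int(xf'')^2 .$$

For $a=1$ the two integrals are $1/16$ and $1/4$, so the same relation holds. The ratio (4.2) is thus $4^{-1/5}\approx0.758$ throughout this family.

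## 6. Adaptation on bounded domains

Signed kernels in (2.1) allow faster rates, and the sum over $h$ removes the need to choose a bandwidth. Let $E=\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$, and fix an integer $m>d/2+1$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. On the Sobolev space $H^m(\Omega)$ put

$$|g|_j^2=\sum_{|\alpha|=j}\|\partial^\alpha g\|^2,\qquad\langle g,g'\rangle_h=\langle g,g'\rangle+h^{2m}\sum_{|\alpha|=m}\langle\partial^\alpha g,\partial^\alpha g'\rangle ,$$

and let $\|\cdot\|_h$ be the corresponding norm. We use the following standard interpolation inequalities (Nirenberg (1959), Adams and Fournier (2003, Chapter 5)). For $0<h\le1$ and $j\le m$,

$$h^j|g|_j\le C\|g\|_h,\qquad\|g\|_\infty+h\|\nabla g\|_\infty\le Ch^{-d/2}\|g\|_h,\tag{6.1}$$

and for $0<|\alpha|=j<m$,

$$\|\partial^\alpha g\|_{L^{2m/j}}\le C\|g\|_\infty^{1-j/m}\|g\|_{H^m}^{j/m}.\tag{6.2}$$

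Let $K_h(y,t)$ be the reproducing kernel for $\langle\cdot,\cdot\rangle_h$, familiar from spline smoothing. It is symmetric, and $\int K_h(y,t)\,dy=\langle K_h(\cdot,t),1\rangle_h=1$. By (6.1), and by testing with a bump function of width $h$,

$$\|K_h(\cdot,t)\|_h^2=K_h(t,t)\asymp h^{-d}.$$

The integral operator $K_h$ is positive semidefinite, with trace $t_h=\int K_h(t,t)\,dt\asymp h^{-d}$. It satisfies

$$\langle K_hu,g\rangle_h=\langle u,g\rangle,\qquad\|K_hu\|_h\le\|u\|.\tag{6.3}$$

Thus $g=K_hu$ minimizes $\|u-g\|^2+h^{2m}|g|_m^2$. Denote the minimum by $D_h(u)$.

For $n\ge2$ let $h_0=n^{-1/(2m+d)}$. Let $\mathcal H$ consist of $h_0$ and of those $h=2^{-l}h_0$, $l\ge1$, for which $h^{-d}\le\sqrt n/\log n$. With $\tau=(\log n)^2/n$, define

$$\tilde f(x)\ \propto\ \sum_{h\in\mathcal H}\exp\left[-3t_h+\int_\Omega\psi_\tau\Big\{K_h(y,x)+\sum_{i=1}^nK_h(y,X_i)\Big\}dy\right].\tag{6.4}$$

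This estimator depends only on the data, $\Omega$ and $m$. Let $\Sigma(\beta,R)$ be the class of densities $f\ge1/R$ on $\Omega$ that are restrictions of functions of norm at most $R$ in $H^\beta(\mathbb R^d)$.

**Theorem 4.** *For every $n\ge2$, the estimator (6.4) is a proper Bayes estimator and is admissible under both losses. For every $d/2<\beta\le m$ and $R>0$,*

$$\sup_{f\in\Sigma(\beta,R)}\mathrm E\|\tilde f-f\|^2=O\big(n^{-2\beta/(2\beta+d)}\big).$$

This is the classical minimax rate; the usual lower bound, obtained by perturbing the uniform density, applies when $R$ is large enough. The main difficulty in the proof is that a signed kernel may decrease entropy, which could give a large weight to an oversmoothed term of (6.4). Inequality (6.8) below shows that for these kernels the decrease is at most $Ch^{2m}$.

*Proof.* The first assertion is a case of Theorem 1. For the second, all bounds below hold for large $n$, uniformly in $f\in\Sigma(\beta,R)$ and in $h$. Write

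$$\mathcal E(u)=\int u\log u,\qquad p=K_hf,\qquad e_h=D_h(f)+\frac{h^{-d}}n,\qquad\epsilon^2=n^{-2\beta/(2\beta+d)}.$$

For $h\le h_0$ we have $h^{2m}\le\min(h^{-d}/n,\epsilon^2)$. Since $\beta>d/2$, the extensions of the densities in the class are uniformly bounded and equicontinuous. For each $\theta\in(0,1)$, mollification therefore gives a function $g_\theta$ with

$$\|f-g_\theta\|_\infty\le\theta/2,\qquad\|g_\theta\|_{C^m}\le C_\theta .$$

*Step 1: smoothing and entropy.* In this step $h$ is any number in $(0,h_0]$. Truncating the Fourier transform of an extension of $f$ at frequency $1/h$ gives $D_h(f)\le Ch^{2\beta}$. If a function $u$ satisfies $D_h(u)\le Ch^{2\beta}$ for all $h\le h_0$, then $\|K_hu-K_{h/2}u\|_h\le Ch^\beta$. Summing over dyadic scales and using (6.1),

$$\|K_hu-u\|_\infty\le Ch^{\beta-d/2}=o(1).\tag{6.5}$$

In particular $p$ is a density with $1/(2R)\le p\le C$.

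We claim that for each $\delta>0$ and $|\alpha|=m$,

$$\|\partial^\alpha\log p-p^{-1}\partial^\alpha p\|\le\delta|p|_m+C_\delta .\tag{6.6}$$

By the chain rule, the function on the left is a finite sum of bounded multiples of products $\prod_i\partial^{\alpha_i}p$, where $0<j_i=|\alpha_i|<m$ and $\sum j_i=m$. For large $n$, $\|p-g_\theta\|_\infty\le\theta$. Applying (6.2) to $p-g_\theta$ gives

$$\|\partial^{\alpha_i}p\|_{L^{2m/j_i}}\le C\theta^{1/m}|p|_m^{j_i/m}+C_\theta .$$

By Hölder's inequality, each product has $L^2$ norm at most $C\theta^{1/m}|p|_m+C_\theta(1+|p|_m^{1-1/m})$. Taking $\theta$ small proves (6.6).

It follows that $|\log p|_m^2\le C(|p|_m^2+1)$. Using $\log p$ as a trial function,

$$D_h(\log f)\le C\{D_h(f)+h^{2m}\}\le Ch^{2\beta}.$$

So (6.5) applies to $\log f$. Put

$$\rho_h=K_h\log p-\log f=K_h(\log p-\log f)+(K_h\log f-\log f).$$

By (6.1) and (6.3),

$$\|\rho_h\|^2\le Ce_h,\qquad\|\rho_h\|_\infty=o(1).\tag{6.7}$$

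Next, (6.3) with $g=\log p$ yields the identity

$$\mathcal E(f)-\mathcal E(p)=\int f\log\frac fp+h^{2m}\sum_{|\alpha|=m}\langle\partial^\alpha p,\partial^\alpha\log p\rangle .$$

The integral lies between two positive multiples of $\|f-p\|^2$. By (6.6) with $\delta$ small, the sum lies between $c|p|_m^2-C$ and $C(|p|_m^2+1)$. Hence

$$cD_h(f)-Ch^{2m}\le\mathcal E(f)-\mathcal E(p)\le Ce_h.\tag{6.8}$$

*Step 2: sampling errors.* Let $\hat p=n^{-1}\sum_iK_h(\cdot,X_i)$ and $s=h_0^{-d}/\log n$. Write $P_n$ and $P$ for the empirical and true distributions. We show that, outside an event of probability at most $Ce^{-s}\log n$, for all $h\in\mathcal H$,

$$\|\hat p-p\|_h^2\le\frac{Ch^{-d}}n,\qquad\int\frac{(\hat p-p)^2}f\le\frac{3t_h}{2n},\qquad|(P_n-P)\rho_h|=o(e_h).\tag{6.9}$$

There are $O(\log n)$ bandwidths, so it suffices to treat one. The last bound follows from Bernstein's inequality and (6.7), because $s/n=o(e_h)$.

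For the other two we use a consequence of Talagrand's inequality (Bousquet (2002)). Let $Y_i$ be independent copies of a Hilbert space valued variable $Y$ with $|Y|\le b_1$, and suppose that $\mathrm E(Y,g)^2\le b_2$ for every unit vector $g$. Then, with probability at least $1-e^{-s}$,

$$|\bar Y-\mathrm EY|\le1.1\,(\mathrm E|Y|^2/n)^{1/2}+C\{(b_2s/n)^{1/2}+b_1s/n\}.$$

Take $Y_i=K_h(\cdot,X_i)$, first with the norm $\|\cdot\|_h$ and then with the norm of $L^2(1/f)$. In both cases $b_1\le Ch^{-d/2}$ and $b_2\le C$. The term in braces is $o\{(h^{-d}/n)^{1/2}\}$, since $s=o(h^{-d})$ and $s=o(\sqrt n)$. This proves the first bound in (6.9).

For the second it remains to show that $\mathrm E|Y|^2\le\{1+o(1)\}t_h$. Regard functions as multiplication operators, and write $[\cdot,\cdot]$ for the commutator. Then

$$\mathrm E|Y|^2=\iint K_h(y,t)^2\frac{f(t)}{f(y)}\,dy\,dt=\operatorname{tr}K_h^2+\operatorname{tr}(f^{-1}[K_h,f]K_h)\le t_h\{1+R\|[K_h,f]\|_{\rm op}\}.$$

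Clearly $\|[K_h,f-g_\theta]\|_{\rm op}\le\theta$. For $U=K_hu$ and $U'=K_hu'$, (6.3) gives

$$\langle[K_h,g_\theta]u,u'\rangle=\langle U,g_\theta U'\rangle_h-\langle g_\theta U,U'\rangle_h .$$

In Leibniz's formula the terms with no derivative on $g_\theta$ cancel. By (6.1) and (6.3), the remaining terms total at most $C_\theta h\|u\|\|u'\|$. Since $\theta$ is arbitrary, $\|[K_h,f]\|_{\rm op}=o(1)$, and (6.9) is proved.

*Step 3: the error when (6.9) holds.* By (6.1), $\|\hat p-p\|_\infty\le Ch^{-d}/\sqrt n=o(1)$. Hence $F=n\hat p+K_h(\cdot,x)\ge cn$ for every $x$.

The formula for $\psi_\tau''$ shows that, for $z\ge cn$, $\psi_\tau(z)$ equals $z\log z$ plus an affine function depending only on $\tau$, with an error of at most $e^{-\tau z}/(\tau^2z)$. This error is smaller than every power of $1/n$. Since $\int F=n+1$, Taylor's formula gives

$$\int\psi_\tau(F)=a_n+n\mathcal E(\hat p)+\log\lambda_h(x),\qquad\log\lambda_h=K_h\log\hat p+O(h^{-d}/n),$$

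uniformly in $x$, where $a_n$ depends on neither $h$ nor $x$. By (6.1), (6.3), (6.7) and (6.9),

$$\|\log\lambda_h-\log f\|^2\le Ce_h,\qquad\|\log\lambda_h-\log f\|_\infty=o(1).$$

So $\int\lambda_h=1+o(1)$, and $\tilde f_h=\lambda_h/\int\lambda_h$ satisfies $\|\tilde f_h-f\|^2\le Ce_h$. The estimator is the convex combination

$$\tilde f=\sum_h\omega_h\tilde f_h,\qquad\omega_h\propto\exp\{n\mathcal E(\hat p)-3t_h\}\int\lambda_h .$$

To control the weights, write

$$\mathcal E(\hat p)=\mathcal E(p)+(P_n-P)(\log f+\rho_h)+\int\hat p\log(\hat p/p).$$

The last integral lies between $0$ and $\int(\hat p-p)^2/p\le2t_h/n$. By (6.8) and (6.9),

$$\mathcal E(\hat p)-3t_h/n=P_n\log f-\Delta_h,\qquad ce_h-C\epsilon^2\le\Delta_h\le Ce_h .$$

Because $d/2<\beta\le m$, the grid contains a bandwidth $h_*\asymp n^{-1/(2\beta+d)}$, and $e_{h_*}\le C\epsilon^2$. Comparison with $h_*$ shows that, for a large constant $C'$, $\omega_h\le2\exp(-n\epsilon^2)$ whenever $e_h>C'\epsilon^2$. Every $e_h$ is bounded, and $n\epsilon^2$ is a positive power of $n$. Therefore

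$$\|\tilde f-f\|^2\le C\sum_h\omega_he_h\le C\epsilon^2 .$$

*Step 4: the exceptional event.* For every sample, $\tilde f$ is a convex combination of the densities $\tilde f_h\propto\exp\int\psi_\tau(F)$. We have $|\psi_\tau'(z)|\le\tau|z|\exp\{\tau\max(-z,0)\}$. Since $p>0$, we also have $-F\le n\|\hat p-p\|_\infty+Ch^{-d}$. By (6.1), $|\nabla_xK_h(y,x)|\le Ch^{-d-1}$. These bounds give

$$\|\nabla\log\tilde f_h\|_\infty\le\ell_h,\qquad \ell_h=n^C\exp\{(\log n)^2\|\hat p-p\|_\infty\}.$$

A Lipschitz domain satisfies an interior cone condition, so a density with this property is at most $C\ell_h^d$.

Now $\|\hat p-p\|_\infty\le Ch^{-d/2}\|\hat p-p\|_h$. The right side has bounded mean, and it changes by at most $Cn^{-1/2}$ when one observation is changed. By the bounded differences inequality its moment generating function at $z>0$ is at most $\exp\{C(z+z^2)\}$. Hence

$$\mathrm E\|\tilde f-f\|^4\le\exp\{C(\log n)^4\}.$$

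The exceptional event has probability at most $Ce^{-s}\log n$, with $s=n^{d/(2m+d)}/\log n$. By the Cauchy–Schwarz inequality it contributes $o(\epsilon^2)$ to the risk. ∎
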